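# Quartics with Prescribed Global Minimizers Realize Every Closed Pointed Convex Semi-algebraic Cone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Z$ be a non-empty finite subset of $\mathbb{R}^N$. Up to additive constants, the polynomials of degree at most $D$ which reach their global minimum at every point of $Z$ form a convex cone. It is an exposed face of the cone of nonnegative polynomials. We determine which cones occur. For each fixed $D\ge 4$, when $N$ and $Z$ vary, they are exactly the closed pointed convex semi-algebraic cones, up to linear isomorphism. For $D\le 3$, only cones of positive semidefinite matrices occur. The faces we construct contain no non-zero sum of squares, and $Z$ is rational when the cone is defined over $\mathbb{Q}$. We also prove that, when $N$ is part of the input, it is co-NP-hard to decide whether given rational points are all global minimizers of some non-constant polynomial of degree at most 4.

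**Keywords.** Global optimization, nonnegative polynomials, faces of convex cones, sums of squares, universality.

## 1. INTRODUCTION

Let $\mathcal{P}_{N,D}$ be the cone of polynomials of degree at most $D$ which are nonnegative on $\mathbb{R}^N$. For a non-empty finite set $Z\subset\mathbb{R}^N$, we study the cone
$$\mathcal{P}_D(Z)=\{f\in\mathcal{P}_{N,D}\mid f(z)=0\text{ for all }z\in Z\}.$$
A polynomial $f$ of degree at most $D$ reaches its global minimum at every point of $Z$ if and only if it is the sum of a constant and an element of $\mathcal{P}_D(Z)$.

**Motivation and description of the problem.** The infimum of $f$, when finite, is the largest $c$ such that $f-c\in\mathcal{P}_{N,D}$. Global optimization thus consists in locating a point on the boundary of this cone. Semidefinite methods replace the cone by that of sums of squares [15]. Safey El Din [17] proposed an exact approach, intended for the cases where numerical methods fail, and pointed to the role of infima which are not reached.

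To compare the two approaches one needs to know how complicated the boundary of $\mathcal{P}_{N,D}$ can be, that is, what its faces look like. The cones $\mathcal{P}_D(Z)$ are the most concrete faces: each is exposed by the linear form $f\mapsto\sum_{z\in Z}f(z)$. Every face is closed, convex, semi-algebraic and *pointed* (it contains no line). We call a cone with these four properties *admissible*. The question is whether faces satisfy any further restriction.

**Main results.** They do not. Theorem 5 below states the following.

*Let $D\ge4$ and let $K\subset\mathbb{R}^m$ be an admissible cone. There exist an integer $N$, a finite set $Z\subset\mathbb{R}^N$ and linearly independent polynomials $f_1,\dots,f_m$ such that*
$$\mathcal{P}_D(Z)=\{t_1f_1+\dots+t_mf_m\mid t\in K\}.$$
*No non-zero element of this cone is a sum of squares. If $K$ is defined over $\mathbb{Q}$, then $Z$ and the $f_j$ can be taken rational.*

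This classifies, up to linear isomorphism, the faces of the family $(\mathcal{P}_{N,D})_{N\ge1}$. The bound on $D$ is optimal. A nonnegative polynomial of degree at most 3 has degree at most 2, and $\mathcal{P}_2(Z)$ is isomorphic to a cone of positive semidefinite matrices. The result also separates nonnegative polynomials from sums of squares. Faces of cones of sums of squares are projections of spectrahedra, and some admissible cones are not [19].

The cone $K$ is obtained as a whole face, without any further section or projection. We first write $K$ as a linear section of a cone of nonnegative forms. The main step then turns this section into a face: we force arbitrary linear relations between coefficients by prescribing real zeros only, and without leaving degree 4.

The same construction shows that deciding whether $\mathcal{P}_4(Z)\ne\{0\}$ is co-NP-hard (Theorem 6). It also gives universality statements for positive maps on real symmetric matrices and for tangent cones of moment cones (Section 6).

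**Related works.** Prescribing zeros is the method by which Hilbert [8] found nonnegative forms which are not sums of squares; see Reznick [16]. Choi [6] gave a biquadratic example, and Choi and Lam [7] studied extreme rays. Blekherman, Iliman and Kubitzke [3] compare the dimensions of the faces $\mathcal{P}_D(Z)$ with those of the corresponding cones of sums of squares. Kunert [11] describes the faces for ternary quartics, and Kunert and Scheiderer [12] the extreme ternary sextics. We know of no earlier universality theorem for these faces.

The closest results on the wildness of $\mathcal{P}_{N,D}$ are due to Scheiderer [19]. He proves that it is not a projection of a spectrahedron as soon as it differs from the cone of sums of squares. Bodirsky, Kummer and Thom [4] prove the same for copositive matrices of size at least 5. These theorems exclude one kind of description, and do not say which cones occur as faces. Our statement is in the spirit of Mnëv's theorem [13], and of the theorem of Billera and Sarangarajan [2] that every 0-1 polytope is a face of an asymmetric traveling salesman polytope. Bolte, Le, Pauwels and Vaiter [5] prove a universality theorem for value functions of bilevel programs.

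The preliminary step in Section 2 combines known ideas. It starts from the polynomial $X^2+(XY-1)^2$, the example of an unreached infimum given in [17]. Treating the penalty parameter as a variable is due to Huyer and Neumaier [10]. Repeated squaring combined with a Łojasiewicz inequality is a standard tool of real complexity theory [18]. Ahmadi and Hall [1] give another reduction of constrained positivity to global positivity. The identity (3) below is a certificate with a denominator, of the kind known for the classical examples.

**Conclusions and perspectives.** Any property of admissible cones which is inherited by faces, and which holds for all the cones $\mathcal{P}_{N,4}$, holds for every admissible cone. Our construction has two limitations. The number of variables depends on $K$, and the polynomials we obtain have non-isolated minimizers. We do not know which cones occur for fixed $N$, or when the minimizers are required to be isolated.

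**Plan of the paper.** Section 2 writes an admissible cone as a linear section of a cone of nonnegative biquadratic forms. Section 3 expresses biquadratic forms as differences of squares in a rigid way. Section 4 contains the construction and the proof of the main theorem. Section 5 deals with complexity and Section 6 with consequences.

## 2. CONVEX CONES AND INFIMA WHICH ARE NOT REACHED

All spaces carry their standard inner product. A *biquadratic form* is a polynomial $p(x,y)$ which is homogeneous of degree 2 in $x$ and in $y$. Given polynomials $p_1,\dots,p_m$ and $t\in\mathbb{R}^m$, we write $p_t=\sum_jt_jp_j$. We use the following form of the Hörmander–Łojasiewicz inequality.

**THEOREM 1.** [9] *Let $g:\mathbb{R}^n\to\mathbb{R}^s$ be a polynomial mapping whose zero set $V$ is not empty. There are positive integers $c,k,\ell$ such that*
$$\operatorname{dist}(x,V)\le c\,(1+|x|^2)^k\,|g(x)|^{1/\ell}\quad\text{whenever }|g(x)|\le1.$$

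**LEMMA 1.** *Suppose moreover that $g$ has degree at most 2. There is a polynomial $Q(x,\omega)$ of degree 4, rational if $g$ is, such that:*

*a) $Q(x,\omega)\ge\min(\operatorname{dist}(x,V),\,1+|x|^2)$ for all $(x,\omega)$;*

*b) $\inf_\omega Q(x,\omega)=0$ for all $x\in V$.*

PROOF. Let $\tilde g(\xi,\mu)=\mu^2g(\xi/\mu)$, which is a vector of quadratic forms. Choose $r$ with $2^{r-1}\ge\ell(2k+2)$. Put $h=1+|x|^2$, $\omega=(\varepsilon,\mu_0,\dots,\mu_r,\xi)$ and
$$R=\varepsilon^2+(\varepsilon\mu_0-h)^2+\sum_{i=0}^{r-1}(\mu_{i+1}-\mu_i^2)^2+|\xi-\mu_rx|^2+|\tilde g(\xi,\mu_r)|^2 .$$
We take $Q=\max(100,1+c)\,R$. If $x\in V$ and $\varepsilon\neq0$, the other variables can be chosen so that all terms but the first vanish. This proves b).

For a), we may suppose $R\le h/100$. Put $\rho=\sqrt R\le h/10$. Then $\varepsilon\mu_0\ge0.9\,h$ and $0<|\varepsilon|\le\rho$. The number $\lambda=h/\rho$ satisfies $\lambda\ge10\sqrt h$ and $\lambda\ge\rho$, and
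$$|\mu_0|\ge0.9\,\lambda\ge2\sqrt\lambda .$$
Since $\mu_{i+1}\ge\mu_i^2-\lambda$, an induction gives $|\mu_i|\ge2\lambda^{2^{i-1}}$. In particular $\mu_r\ge\lambda^{\ell(2k+2)}$.

Let $\bar x=\xi/\mu_r$. Then $|x-\bar x|\le\rho/\lambda=R/h\le\min(R,1/100)$, so that $1+|\bar x|^2\le2h\le\lambda^2$. Also $|g(\bar x)|\le\rho/\mu_r^2\le1/\mu_r$. Theorem 1 yields
$$\operatorname{dist}(\bar x,V)\le c\,\lambda^{2k}\lambda^{-2k-2}=cR/h^2\le cR .$$
Hence $\operatorname{dist}(x,V)\le(1+c)R$. $\square$

For a quartic form $P$, let $\hat P$ be the symmetric 4-linear form with $\hat P(x,x,x,x)=P(x)$. Let $\|P\|$ be the maximum of $|\hat P|$ on quadruples of unit vectors.

**LEMMA 2.** *For $C\in\mathbb{R}$, consider the biquadratic form*
$$p(x,y)=\hat P(x,x,y,y)+C\,(|x|^2|y|^2-\langle x,y\rangle^2).$$
*If $p\ge0$, then $P\ge0$. If $P\ge0$ and $C\ge\|P\|$, then $p\ge0$.*

PROOF. The first claim follows from $p(x,x)=P(x)$. For the second, let $x,y$ be unit vectors, $u=(x+y)/2$ and $v=(x-y)/2$. Then $1-\langle x,y\rangle^2=4|u|^2|v|^2$, while
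$$\hat P(x,x,y,y)=P(u)+P(v)-2\hat P(u,u,v,v)\ge-2\|P\|\,|u|^2|v|^2 .\qquad\square$$

**THEOREM 2.** *Let $K\subset\mathbb{R}^m$ be an admissible cone. There are biquadratic forms $p_1,\dots,p_m$ such that $K=\{t\mid p_t\ge0\}$. They can be taken rational if $K$ is defined over $\mathbb{Q}$.*

PROOF. The dual cone $K^*$ is semi-algebraic by the Tarski–Seidenberg theorem. It has a non-empty interior and $K^{**}=K$. Choose $e\in\mathbb{Q}^m$ such that the closed unit ball centered at $e$ lies in $K^*$. Then $\langle e,t\rangle\ge|t|$ for $t\in K$.

We can write $K^*=\pi(V)$, where $\pi$ is a coordinate projection and $V$ is defined by equations of degree at most 2. Indeed, an inequality $g>0$ is equivalent to $\exists u\ gu^2=1$. Conjunctions and disjunctions of equations are expressed by sums of squares and by products, and new variables for monomials lower the degree.

Let $Q$ be given by Lemma 1 and put
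$$\Phi(x,\omega)=\pi(x)+Q(x,\omega)\,e .$$
Since $0\in K^*$, the distance from $\pi(x)$ to $K^*$ is at most $\min(\operatorname{dist}(x,V),|x|)$, hence at most $Q$. The ball of radius $Q$ centered at $Qe$ lies in $K^*$. So $\Phi$ takes its values in $K^*$. By Lemma 1 b), its image is dense in $K^*$. Therefore $t\in K$ if and only if the polynomial $\langle t,\Phi\rangle$ is nonnegative.

Let $P_t$ be the homogenization of $\langle t,\Phi\rangle$ in degree 4. It depends linearly on $t$, so there is an integer $C_0$ with $\|P_t\|\le C_0|t|$. Apply Lemma 2 to $P_t$ with $C=C_0\langle e,t\rangle$. The resulting form $p_t$ is linear in $t$, and it is nonnegative exactly when $t\in K$. Each step preserves rationality. $\square$

The section given by Theorem 2 is in general far from being a face. The smallest face which contains it may contain many other forms.

## 3. A RIGID DIFFERENCE OF SQUARES

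Let $p_1,\dots,p_m$ be arbitrary biquadratic forms in $(x,y)\in\mathbb{R}^n\times\mathbb{R}^n$. We write each $p_j$ as $|u^j|^2-|v^j|^2$. The vectors $u^j$ and $v^j$ depend on auxiliary variables, whose role is to exclude unwanted relations between them.

*Notation 1.* Let $E=\mathbb{R}^n\oplus\mathbb{R}^{n\times n}$ and $H=E\oplus E$. Let $L_y$ be the operator on $E$ given by $L_y(x,s)=(0,xy^T)$. Each monomial of $p_j$ is a product of two entries of $xy^T$. So there is a symmetric operator $M_j$ on $\mathbb{R}^{n\times n}$ with
$$p_j(x,y)=4\langle xy^T,M_j(xy^T)\rangle .$$
For each $j$ we introduce new variables: scalars $q^j$ and $r^j$, a matrix $s^j\in\mathbb{R}^{n\times n}$, a vector $z^j\in E$, and a skew-symmetric operator $\Omega^j$ on $E$. Define
$$X^j=(x,s^j)\in E,\qquad d^j=\big(-M_j(s^j)\,y,\ M_j(xy^T)\big)\in E,$$
$$a^j=\big(q^jX^j+L_yX^j,\ \ r^jX^j\big)\in H,$$
$$b^j=\big(r^jz^j+d^j,\ \ -q^jz^j-L_y^Tz^j+\Omega^jX^j\big)\in H,$$
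and put $u^j=a^j+b^j$, $v^j=a^j-b^j$. We denote by $a,b,u,v$ the corresponding vectors of $H^m$. They are bilinear in the two groups of variables
$$\alpha=\big(x,(s^j,z^j)_j\big),\qquad\beta=\big(y,(q^j,r^j,\Omega^j)_j\big).$$

**LEMMA 3.** *For each $j$, one has $|u^j|^2-|v^j|^2=4\langle a^j,b^j\rangle=p_j(x,y)$.*

PROOF. Drop the index $j$. In $\langle a,b\rangle$ the terms containing $z$ cancel, and $\langle X,\Omega X\rangle=0$. There remains $q\langle X,d\rangle+\langle L_yX,d\rangle$. Since $M$ is symmetric,
$$\langle X,d\rangle=-\langle xy^T,M(s)\rangle+\langle s,M(xy^T)\rangle=0 .$$
Finally $\langle L_yX,d\rangle=\langle xy^T,M(xy^T)\rangle=p/4$. $\square$

On the subspace $y=0$ the forms $p_j$ disappear from the formulas:
$$a^j=(q^jX^j,\ r^jX^j),\qquad b^j=(r^jz^j,\ -q^jz^j+\Omega^jX^j).\tag{1}$$
The vectors $(qX,rX)$ span $H$, and so do the vectors $(rz,-qz)$. We call an operator on $H^m$ *block-scalar* if it multiplies the $j$-th copy of $H$ by a real number $t_j$, for each $j$.

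**LEMMA 4.** *Set $y=0$ and let all the other variables vary.*

*a) The vectors $(u,v)$ span $H^m\oplus H^m$.*

*b) If $S$ is a symmetric operator on $H^m$ and $\langle Sb,b\rangle$ vanishes identically, then $S=0$.*

*c) If $T$ is any operator on $H^m$ and $\langle Ta,b\rangle$ vanishes identically, then $T$ is block-scalar.*

PROOF. a) It suffices to show that the vectors $(a,b)$ span. Taking all $z^j$ and $\Omega^j$ equal to zero gives $b=0$, and then $a$ spans $H^m$. Taking all $X^j$ equal to zero gives $a=0$, and then $b$ spans $H^m$. In both cases a single block $j$ is isolated by setting $q^k=r^k=0$ for $k\ne j$.

For b) and c) we use the following remark. Fix $q^j$, $r^j\ne0$ and $X^j\neq0$. When $\Omega^j$ varies, $\Omega^jX^j$ ranges over $(X^j)^\perp$. So when $(z^j,\Omega^j)$ varies, $b^j$ ranges over a hyperplane of $H$. By Lemma 3, this hyperplane is $(a^j)^\perp$.

b) Let $S_{jk}$ be the blocks of $S$. Take $b^k=0$ for $k\ne j$. By the remark, the quadratic form of $S_{jj}$ vanishes on infinitely many hyperplanes, so $S_{jj}=0$. It follows that $\langle S_{jk}b^k,b^j\rangle=0$ for $j\ne k$. When $\Omega^j=\Omega^k=0$, the vectors $b^j$ and $b^k$ depend on disjoint sets of variables and each spans $H$. Hence $S_{jk}=0$.

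c) Take $z^k=0$ and $\Omega^k=0$ for $k\neq j$. Then $\sum_k\langle T_{jk}a^k,b^j\rangle=0$. For $k\neq j$, the $k$-th term is linear in $(q^k,r^k)$, and these variables occur in no other term. So each term vanishes.

Let $k\ne j$ and $\Omega^j=0$. Then $a^k$ and $b^j$ depend on disjoint sets of variables and each spans $H$. Hence $T_{jk}=0$.

By the remark, $a^j$ is an eigenvector of $T_{jj}$ whenever $r^j\ne0$ and $X^j\ne0$. Thus the product of the polynomials $|T_{jj}a^j-\tau a^j|^2$, taken over the real eigenvalues $\tau$ of $T_{jj}$, vanishes identically. One of the factors is then zero. Since $a^j$ spans $H$, the operator $T_{jj}$ is scalar. $\square$

## 4. THE CONSTRUCTION

We add variables $w=(w_0,w_1)\in\mathbb{R}^2$ and $\zeta=(\eta,\theta)\in H^m\oplus H^m$. Put $\Delta=w_0^2+w_1^2$ and
$$F_j=\Delta\,(|\eta^j|^2+|\theta^j|^2)+2w_0\langle\eta^j,u^j\rangle+2w_1\langle\theta^j,v^j\rangle+|u^j|^2 .\tag{2}$$
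These quartic forms are linearly independent, because $\eta^j$ occurs only in $F_j$. They are biquadratic in the groups $(\alpha,\zeta)$ and $(\beta,w)$. By Lemma 3,
$$\Delta F_j=|\Delta\eta^j+w_0u^j|^2+|\Delta\theta^j+w_1v^j|^2+w_1^2\,p_j(x,y).\tag{3}$$

The idea is that the right-hand side of (3) is divisible by $\Delta$ only because of a cancellation at the complex point $w=(1,i)$. Any quartic with the same real singular points must satisfy a similar cancellation, and Lemma 4 leaves it no freedom.

Let $\Sigma$ be the union of the following seven sets:

- $\Sigma_1=\{\alpha=0,\ \zeta=0\}$ and $\Sigma_2=\{\beta=0,\ w=0\}$;
- $\Sigma_3=\{\alpha=0,\ w=0\}$ and $\Sigma_4=\{\beta=0,\ \zeta=0\}$;
- $\Sigma_5=\{w=(1,0),\ \zeta=(-u,0)\}$;
- $\Sigma_6=\{x=0,\ w\ne0,\ \Delta\zeta=-(w_0u,w_1v)\}$;
- $\Sigma_7=\{y=0,\ w\ne0,\ \Delta\zeta=-(w_0u,w_1v)\}$.

A form is *singular along* a set if it vanishes there together with its gradient.

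**LEMMA 5.** *Each $F_j$ is singular along $\Sigma$. The form $F_t$ is nonnegative if and only if $t\in\mathbb{R}_+^m$ and $p_t\ge0$.*

PROOF. Every monomial of (2) has degree 2 in the variables which define $\Sigma_1$, and likewise for $\Sigma_2,\Sigma_3,\Sigma_4$. On $\Sigma_5\cup\Sigma_6\cup\Sigma_7$ one has $\Delta\neq0$, and each of the three terms on the right of (3) is singular there. This proves the first claim.

If $t\in\mathbb{R}_+^m$ and $p_t\ge0$, then (3) shows that $F_t\ge0$ where $w\ne0$, hence everywhere. Conversely, suppose $F_t\ge0$. Setting $\alpha=0$ gives $t\in\mathbb{R}_+^m$. Setting $w=(0,1)$ and $\zeta=(0,-v)$ gives $p_t\ge0$. $\square$

**THEOREM 3.** *Every quartic form which is singular along $\Sigma$ is a linear combination of $F_1,\dots,F_m$.*

PROOF. Let $g$ be such a form.

*Step 1: the shape of $g$.* A form which is singular along a coordinate subspace has only monomials of degree at least 2 in the variables defining that subspace. Let $d_\alpha,d_\beta,d_\zeta,d_w$ be the degrees of a monomial of $g$ in the four groups of variables. The sets $\Sigma_1,\dots,\Sigma_4$ give
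$$d_\alpha+d_\zeta\ge2,\quad d_\beta+d_w\ge2,\quad d_\alpha+d_w\ge2,\quad d_\beta+d_\zeta\ge2 .$$
The total degree is 4, so these are equalities. Hence $d_\alpha=d_\beta$ and $d_\zeta=d_w$, and
$$g=\langle G(w)\zeta,\zeta\rangle+2\langle\zeta,\ w_0\gamma_0+w_1\gamma_1\rangle+\kappa .$$
Here $G(w)$ is a symmetric matrix of real quadratic forms in $w$, the vectors $\gamma_0,\gamma_1$ are bilinear in $(\alpha,\beta)$, and $\kappa$ is biquadratic in $(\alpha,\beta)$.

*Step 2: $\Delta$ divides $G$.* The gradient of $g$ with respect to $\zeta$ vanishes on $\Sigma_6\cup\Sigma_7$. Thus, whenever $x=0$ or $y=0$,
$$G(w)\,(w_0u,w_1v)=\Delta\,(w_0\gamma_0+w_1\gamma_1).\tag{4}$$
This is a polynomial identity in $w$, so it holds at $w=(1,i)$. We get $G(1,i)(u,iv)=0$ for $y=0$. By Lemma 4 a), $G(1,i)=0$. A real binary quadratic form vanishing at $(1,i)$ is a multiple of $\Delta$. Hence $G=\Delta B$ for a constant real symmetric matrix
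$$B=\begin{pmatrix}B_1&C\\C^T&B_2\end{pmatrix}.$$

*Step 3: the matrix $B$.* Substitute (4) in the equation $g=0$ on $\Sigma_7$. For $y=0$ we obtain
$$w_0^2\langle B_1u,u\rangle+2w_0w_1\langle u,Cv\rangle+w_1^2\langle B_2v,v\rangle=\Delta\kappa .$$
Therefore $\langle B_1u,u\rangle=\langle B_2v,v\rangle$ and $\langle u,Cv\rangle=0$.

Replace $u$ by $a+b$ and $v$ by $a-b$. By (1), $b$ is linear in the variables $(z^j,\Omega^j)_j$, and $a$ does not depend on them. The parts of degree 2 in these variables give
$$\langle(B_1-B_2)b,b\rangle=0,\qquad\langle(C+C^T)b,b\rangle=0,$$
and the parts of degree 1 give
$$\langle(B_1+B_2)a,b\rangle=0,\qquad\langle(C-C^T)a,b\rangle=0 .$$
By Lemma 4 b), $B_1=B_2$ and $C^T=-C$. By Lemma 4 c), both $B_1$ and $C$ are block-scalar. So $C$ is symmetric as well as skew-symmetric, and $C=0$. Let $t_1,\dots,t_m$ be the scalars of $B_1$.

*Step 4: the remaining terms.* By Lemma 5 we may replace $g$ by $g-F_t$. Then $G=0$, and we must show that $g=0$.

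On $\Sigma_5$ the variables $\alpha$ and $\beta$ are arbitrary. The vanishing there of the gradient in $\zeta$ gives $\gamma_0=0$, and the vanishing of $g$ then gives $\kappa=0$. By (4), the bilinear mapping $\gamma_1$ vanishes when $x=0$ and when $y=0$. So it depends only on $(x,y)$. Writing $\gamma_1=(\gamma',\gamma'')$, we have
$$g=2w_1\big(\langle\eta,\gamma'(x,y)\rangle+\langle\theta,\gamma''(x,y)\rangle\big).$$

Differentiate with respect to $y$, in a direction $\dot y$, at a point of $\Sigma_7$. This gives
$$w_0w_1\langle u,\gamma'(x,\dot y)\rangle+w_1^2\langle v,\gamma''(x,\dot y)\rangle=0,$$
where $u$ and $v$ are evaluated at $y=0$. Since $w$ is arbitrary, both inner products vanish. Fix $x$ and $\dot y$ and take their parts which are linear in $z^j$. By (1), the $j$-th blocks of $\gamma'(x,\dot y)$ and $\gamma''(x,\dot y)$ are orthogonal to all vectors $(rz,-qz)$. These span $H$, so $\gamma_1=0$. $\square$

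It remains to replace $\Sigma$ by a finite subset of an affine chart. The sets $\Sigma_1,\dots,\Sigma_5$ are images of polynomial mappings $\varphi_1,\dots,\varphi_5$ of degree at most 2. Let $\varphi_6$ and $\varphi_7$ be the restrictions to $x=0$ and to $y=0$ of
$$(\alpha,\beta,w)\longmapsto\big(\Delta\alpha,\ \Delta\beta,\ -(w_0u,w_1v),\ \Delta w\big),$$
where the target has coordinates $(\alpha,\beta,\zeta,w)$. These two mappings have degree 3. Their non-zero values are, up to non-zero scalar factors, the points of $\Sigma_6$ and $\Sigma_7$.

> **MINIMIZERS**
>
> **Input:** biquadratic forms $p_1,\dots,p_m$.
>
> **Output:** a finite set $Z\subset\mathbb{R}^N$ and polynomials $f_1,\dots,f_m$ of degree at most 4.
>
> - Build $F_1,\dots,F_m$ and call their variables $\xi_0,\dots,\xi_N$.
> - Evaluate $\varphi_1,\dots,\varphi_7$ at all points whose coordinates are nonnegative integers with sum at most 12. Let $Z'$ be the set of non-zero results.
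> - Find an integer $k$ with $0\le k\le N\,\sharp Z'$ such that $\Lambda=\xi_0+k\xi_1+\dots+k^N\xi_N$ has no zero in $Z'$.
> - Identify the hyperplane $\Lambda=1$ with $\mathbb{R}^N$ through the coordinates $\xi_1,\dots,\xi_N$. Return $Z=\{\xi/\Lambda(\xi)\mid\xi\in Z'\}$ and the restrictions $f_j$ of the $F_j$ to this hyperplane.

The integer $k$ exists because each point of $Z'$ excludes at most $N$ values.

**THEOREM 4.** *The polynomials returned by* MINIMIZERS *are linearly independent, and*
$$\mathcal{P}_4(Z)=\{f_t\mid t\in\mathbb{R}_+^m,\ p_t\ge0\}.$$
*This cone contains no non-zero sum of squares. The output is rational if the input is.*

PROOF. Restriction to $\Lambda=1$ is a linear isomorphism from quartic forms onto polynomials of degree at most 4. This isomorphism and its inverse preserve nonnegativity and sums of squares. So it suffices to describe the nonnegative quartic forms $g$ which vanish on $Z'$.

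Each $g\circ\varphi_i$ has degree at most 12. It vanishes at all nonnegative integer points with coordinate sum at most 12, and these form an interpolation set for that degree. Hence $g$ vanishes on $\Sigma$. Being nonnegative, $g$ is singular along $\Sigma$. Theorem 3 gives $g=F_t$ for some $t$, and Lemma 5 gives both the conditions on $t$ and the reverse inclusion.

If a sum of squares vanishes on $Z'$, so does each square. Each square is then equal to some $F_t$. The restriction of $F_t$ to $\alpha=0$ is
$$\Delta\sum_jt_j(|\eta^j|^2+|\theta^j|^2).$$
When $t\neq0$, the factor $\Delta$, which is irreducible over $\mathbb{R}$, occurs here exactly once. So $F_t$ is not a square. The claim on rationality is clear from the construction. $\square$

**THEOREM 5.** *Let $D\ge4$ and let $K\subset\mathbb{R}^m$ be a closed pointed convex semi-algebraic cone. There exist an integer $N$, a finite set $Z\subset\mathbb{R}^N$ and linearly independent polynomials $f_1,\dots,f_m$ such that $\mathcal{P}_D(Z)=\{f_t\mid t\in K\}$. No non-zero element of this cone is a sum of squares. If $K$ is defined over $\mathbb{Q}$, then $Z$ and the $f_j$ can be taken rational.*

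PROOF. The cone $K^*$ has a non-empty interior, so it contains a basis of $\mathbb{Q}^m$. After a rational change of coordinates we may thus suppose $K\subset\mathbb{R}_+^m$. For $D=4$, apply Theorem 4 to the forms given by Theorem 2. Call $Z_4$ the resulting set.

For general $D$, let $h$ be a product of $\lfloor D/2\rfloor-2$ distinct factors $\xi_1-c$, where the $c$ are integers chosen so that $h$ has no zero in $Z_4$. In each hyperplane $\xi_1=c$, choose a finite rational interpolation set for degree $D$. Let $Z$ be the union of these sets and of $Z_4$.

An element of $\mathcal{P}_D(Z)$ vanishes on the hyperplanes and is nonnegative, so it is divisible by $h^2$. The quotient is nonnegative of degree at most 5, hence of degree at most 4. Therefore $\mathcal{P}_D(Z)=h^2\,\mathcal{P}_4(Z_4)$. Finally, if $h^2f$ is a sum of squares, each square is divisible by $h^2$, and $f$ is a sum of squares. $\square$

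## 5. COMPLEXITY RESULTS

For $m$ biquadratic forms on $\mathbb{R}^n\times\mathbb{R}^n$, the routine MINIMIZERS uses $N=\mathcal{O}(mn^4)$ variables, most of them entries of the operators $\Omega^j$. It returns at most $7\binom{N+13}{12}$ points. On rational input it runs in polynomial time in the bit model. This bound does not include the construction of Section 2, whose size depends on the description of $K$.

**THEOREM 6.** *Given a rational polynomial $f$ of degree at most 4, one can compute in polynomial time a finite set $Z\subset\mathbb{Q}^N$ such that $\mathcal{P}_4(Z)$ is a half-line if $f\ge0$, and is $\{0\}$ otherwise.*

*Consequently, the following problem is co-NP-hard: given $N$ and a finite set $Z\subset\mathbb{Q}^N$, decide whether some non-constant polynomial of degree at most 4 reaches its global minimum at every point of $Z$.*

PROOF. Let $P$ be the homogenization of $f$ in degree 4. The sum $C$ of the absolute values of its coefficients is at least $\|P\|$. Lemma 2 provides a biquadratic form $p$ which is nonnegative if and only if $f$ is. Apply Theorem 4 to $p$, with $m=1$.

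For the last claim, Murty and Kabadi [14] prove that deciding whether a rational symmetric matrix $A$ is copositive is co-NP-complete. The matrix $A$ is copositive exactly when the quartic $\sum A_{ij}x_i^2x_j^2$ is nonnegative. $\square$

## 6. CONSEQUENCES

A face of $\mathcal{P}_{N,D}$ is the intersection of this cone with a linear subspace, so it is admissible. Theorem 5 therefore gives the following classification.

**COROLLARY 1.** *Fix $D\ge4$. For a convex cone $K$ in a finite-dimensional space, the following are equivalent:*

*a) $K$ is closed, pointed and semi-algebraic;*

*b) $K$ is linearly isomorphic to a face of $\mathcal{P}_{N,D}$ for some $N$;*

*c) $K$ is linearly isomorphic to an exposed face of $\mathcal{P}_{N,D}$ for some $N$.*

For instance, every cone over a polytope, every pointed hyperbolicity cone, and every cone $\mathcal{P}_{n,d}$ with $d$ arbitrarily large is isomorphic to an exposed face of a cone of nonnegative quartics.

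A linear mapping $\Psi$ between spaces of real symmetric matrices is *positive* if it preserves positive semidefiniteness.

**COROLLARY 2.** *Every admissible cone is linearly isomorphic to an exposed face of the cone of positive mappings between two spaces of real symmetric matrices.*

PROOF. The correspondence $\Psi\mapsto y^T\Psi(xx^T)y$ identifies positive mappings with nonnegative biquadratic forms. The forms $F_j$ are biquadratic. So the cone $\{F_t\mid t\in K\}$ built above is exactly the set of nonnegative biquadratic forms vanishing on $Z'$. $\square$

Let $\mathcal{M}_N$ be the closure of the cone of moments of order at most 4 of finitely supported positive measures on $\mathbb{R}^N$. It is the dual cone of $\mathcal{P}_{N,4}$.

**COROLLARY 3.** *Let $\Gamma\subset\mathbb{R}^m$ be a closed convex semi-algebraic cone with non-empty interior. For some $N$ and $k$, the tangent cone of $\mathcal{M}_N$ at some point is linearly isomorphic to $\Gamma\times\mathbb{R}^k$.*

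PROOF. Apply Theorem 5 to $K=\Gamma^*$ and $D=4$. Let $\mu$ be the sum of the evaluations at the points of $Z$. The tangent cone at $\mu$ is the closure of $\mathcal{M}_N-\mathbb{R}_+\mu$, and its dual is $\mathcal{P}_4(Z)$. So the tangent cone is the preimage of $K^*=\Gamma$ under the surjective linear mapping $\nu\mapsto(\nu(f_1),\dots,\nu(f_m))$. $\square$

Finally, rational minimizers can force arbitrary algebraic coefficients.

**COROLLARY 4.** *Let $\vartheta$ be a real algebraic number. For some $N$, there is a finite set $Z\subset\mathbb{Q}^N$ such that $\mathcal{P}_4(Z)$ is a half-line, spanned by a polynomial whose ratios of non-zero coefficients generate the field $\mathbb{Q}(\vartheta)$.*

PROOF. The half-line $K=\mathbb{R}_+(1,\vartheta)$ is defined over $\mathbb{Q}$. By Theorem 5, $\mathcal{P}_4(Z)$ is spanned by $f_1+\vartheta f_2$, where $f_1$ and $f_2$ are linearly independent rational polynomials. $\square$
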